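\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{question}{Open Problem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Sharp Information Lower Bounds\\ for Convex Learning on Low-Dimensional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Livni showed that learning in stochastic convex optimization requires dimension-dependent mutual information between the model and the sample, and asked whether structural assumptions can avoid this. We show that low-dimensional structure does not, even when the learner knows the data distribution up to a rotation of $\R^d$. For data given by polynomial features of a $k$-dimensional variable, and for every rotation-invariant convex Lipschitz loss, the least information is exactly $(ks/2+o(1))\log d$ as $d\to\infty$. Here $s$ is the least expected number of support vectors of an accurate kernel method. Already for data on a curve, a learner with the minimax rate reveals a constant fraction of its examples to precision $O(1/\sqrt d)$. For the squared loss and uniform distributions on boxes with arbitrary side lengths, we determine both the least mutual information and the least sum of individual-sample informations, up to constant factors and an additive term linear in the sample size. The two follow different laws. Finally, the information is unbounded in $d$ for every nontrivial distribution in general position.
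\end{abstract}

\section{Introduction}
When a model has far more parameters than training examples, an explanation of why it generalizes has to use some property of the algorithm or of the data. Information-theoretic bounds can use both. For a bounded loss and a sample $S$ of $m$ examples, the output $w_S$ of any algorithm satisfies \cite{russo,xu}
\begin{equation}\label{eq:xr}
\text{expected generalization gap}=O\Big(\sqrt{I(w_S;S)/m}\Big).
\end{equation}
The number of parameters does not appear here. Livni \cite{livni} proved that in stochastic convex optimization (SCO) it enters through the mutual information. Every accurate learner in $\R^d$ has, under some distribution, information proportional to $d$, although the sample complexity does not depend on $d$.

The hard distributions in that proof have $d$ independent coordinates of equal scale. Data are often modeled quite differently, as lying on a low-dimensional manifold or as having a rapidly decaying spectrum. Livni's discussion asks whether a natural structural assumption can restore \eqref{eq:xr}. It also suggests a reason for hope. For thresholds, the information is unbounded because the learner needs ever more numerical precision. In SCO the output can always be rounded, so that obstacle appears to be absent.

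\paragraph{Low-dimensional data as a case study.}
The dimension of a manifold and the decay of a spectrum do not depend on a choice of basis. The strongest assumption of this kind specifies the entire distribution except for its orientation. We therefore ask:
\begin{center}
How much information does a learner need if it knows the distribution up to a rotation?
\end{center}
The answer still grows with $d$, and the cause is precision. Outside the span of its sample, the learner cannot tell which directions matter. Any rounding error or noise that it puts there is spread over about $d$ directions, and so has size $O(1/\sqrt d)$ in each direction that the data occupy. Thus $d$ acts as a signal-to-noise ratio. We turn this into matching upper and lower bounds for manifolds (Theorem~\ref{thm:manifold}) and for decaying spectra (Theorem~\ref{thm:box}), and into a lower bound for arbitrary distributions in general position (Theorem~\ref{thm:all}).

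\subsection{Related Work}
For the squared loss and excess risk $\eps$, Livni \cite{livni} proved $I(w_S;S)=\tilde\Omega(d/(\eps m)^5)$. He also proved a lower bound on the sum of the individual-sample informations of \cite{bu}. Feldman, Lyu and Talwar \cite{flt} recently obtained the tight bound $\Omega(d/(\eps m))$ on $I(w_S;S)$ for that instance, and its analog for isotropic Gaussians. These bounds, like the memorization bounds of \cite{brown,fkl}, grow with the number of independent coordinates of an example. Ours grow while the distribution of an example stays fixed up to isometry.

Attias et al.\ \cite{attias} solved Livni's open problem on the conditional mutual information (CMI) of \cite{sz}. Later work treats tracing in other norms \cite{voit} and loss-difference CMI \cite{yueksel}. CMI counts at most one bit per example, so it does not measure precision. The precision obstacle for thresholds is due to \cite{bassily,lm}.

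The closest work concerns differential privacy. Mean estimation benefits from a decaying spectrum when the covariance is known \cite{plan,dagan}. Gaucher, Linder, Smith, Ullman and Zakynthinou \cite{gaucher} proved that dimension-free private mean estimation is impossible when it is unknown. The lesson that hiding the important directions brings back the ambient dimension is in their work, and a related idea underlies the padded fingerprinting codes of \cite{ptu}. Those results say when privacy is impossible. We determine how much information is leaked, including the regime of many bits per example.

We borrow several standard ideas. Averaging a learner over a group is the Hunt--Stein argument, and the link between rotation invariance and the span of the sample is well known \cite{wv}. Training examples have been reconstructed from the outputs of particular algorithms \cite{haim,loo}. Our reconstruction applies to every learner and uses Prony's annihilating polynomials. A $k$-dimensional input to a Gaussian channel conveys about $\frac k2\log(\mathrm{snr})$ nats (see \cite{wu}). Noise shaped by the empirical covariance, which we use in one upper bound, appears in \cite{bgsuz}.

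\section{Setup and Main Results}\label{sec:setup}
Parameters $w$ and examples $z$ lie in the Euclidean unit ball $B_d$ of $\R^d$. An \emph{invariant loss} is a bounded measurable function $f(w,z)$ of $\|w\|$, $\|z\|$ and $\ip wz$ that is convex and $L$-Lipschitz in $w\in B_d$ for every $d$. Examples include the linear, hinge and logistic losses, with the label absorbed in $z$, and the squared loss $\|w-z\|^2$ used in \cite{livni}. Write
\[
L_D(w)=\E_{z\sim D}f(w,z),\qquad \Delta_D(w)=L_D(w)-\min_{w'\in B_d}L_D(w').
\]
For the squared loss, $\Delta_D(w)=\|w-\mu\|^2$, where $\mu$ is the mean of $D$.

For $r\le d$ we identify $\R^r$ with the first $r$ coordinates of $\R^d$, and $\Pi$ denotes the projection onto them. If $P$ is supported on $B_r$, then $L_P$ is invariant under reflection in $\R^r$, so $L_P(\Pi w)\le L_P(w)$ by convexity. Hence $\min L_P$ does not depend on $d$.

\paragraph{Learnability}
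Fix a distribution $P$ on $B_r$ and a sample size $m$. Let $\mathcal D_d(P)$ be the set of images $OP$ of $P$ under orthogonal maps $O$ of $\R^d$, which we call rotations. An \emph{$\eps$-learner} is a randomized map from samples $S=(z_1,\dots,z_m)\in B_d^m$ to outputs $w_S\in B_d$ such that $\E_{S\sim D^m}\Delta_D(w_S)\le\eps$ for every $D\in\mathcal D_d(P)$. It may depend on $P,m,d$ and $\eps$. Our lower bounds therefore apply in particular to distribution-free learners.

A \emph{kernel rule} is a randomized map from the Gram matrix $(\ip{z_i}{z_j})_{i,j}$ to coefficients $a\in\R^m$ with $\sum_ia_iz_i\in B_d$. This sum is its output, and the examples with $a_i\ne0$ are its \emph{support vectors}. Let $\eps_0$ be the infimum of the expected excess risks of kernel rules under $P$. For $\eps>\eps_0$ define
\[
s(\eps)=\inf\big\{\E|\supp a| : a \text{ is a kernel rule with expected excess risk at most }\eps\big\}.
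\]
Neither $\eps_0$ nor $s$ depends on $d$. Since two rules can be mixed, $s$ is convex, and hence continuous, on $(\eps_0,\infty)$.

\paragraph{Information Theory}
Logarithms are natural. Mutual information is the KL divergence of the joint law from the product of the marginals, so no discreteness is needed. We study
\[
I_d=\inf_{\eps\text{-learners}}\ \sup_{D\in\mathcal D_d(P)}I(w_S;S),
\qquad
J_d=\inf_{\eps\text{-learners}}\ \sup_{D\in\mathcal D_d(P)}\sum_{i=1}^mI(w_S;z_i).
\]
Independence of the examples gives $J_d\le I_d$. We use two standard inequalities. If $X'$ is a copy of $X$ independent of $Y$, then for bounded $g$,
\begin{equation}\label{eq:dv}
I(X;Y)\ge \E g(X,Y)-\log\E e^{g(X',Y)}.
\end{equation}
If an event has probability at least $p$ for $(X,Y)$ and at most $q$ for $(X',Y)$, then
\begin{equation}\label{eq:test}
I(X;Y)\ge p\log(1/q)-\log2.
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ is equality up to such constants.

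\subsection{Main Results}
Our first model is a $k$-dimensional variable seen through a feature map. Let $k>0$, and let $\nu$ be a distribution with compact support $U$ in the unit ball of some Euclidean space. Assume that $\nu(B(u,\delta))/\delta^k$ is bounded above and away from zero, over all $u\in U$ and $0<\delta\le1$. The uniform distribution on a smooth compact $k$-dimensional manifold is an example. Let $\phi:U\to B_r$ be Lipschitz, and assume that every polynomial of degree at most $2m-1$ agrees on $U$ with $\ip{v}{\phi(\cdot)}$ for some $v\in\R^r$. The normalized feature map of the kernel $(1+\ip u{u'})^{2m-1}$ has this property. We call the law of $\phi(u)$, for $u\sim\nu$, a \emph{$k$-dimensional feature distribution}.

\begin{theorem}\label{thm:manifold}
For every invariant loss, every $k$-dimensional feature distribution $P$, and every $\eps>\eps_0$,
\[
\lim_{d\to\infty}\frac{I_d}{\log d}=\lim_{d\to\infty}\frac{J_d}{\log d}=\frac{k\,s(\eps)}2 .
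\]
Moreover, for every $\gamma>0$ there is a $C_\gamma$, independent of $d$, such that the following holds for all large $d$ and every $\eps$-learner. Given a uniformly random rotation $O$ and the output $w_S$ on $S\sim(OP)^m$, one can list $m$ points such that, in expectation, at least $s(\eps)-\gamma$ of the training examples lie within $C_\gamma/\sqrt d$ of a listed point.
\end{theorem}

The factor $s(\eps)$ can have the order of the worst-case sample complexity even when $k=1$. For $0<\alpha\le1/\sqrt2$, let $P_\alpha$ be the law of
\begin{equation}\label{eq:curve}
\phi_\alpha(t)=\Big(\alpha,\ \sqrt{\tfrac{1-\alpha^2}{2m}}\,(\cos jt,\sin jt)_{j=1}^{2m}\Big)\in\R^{4m+1},
\end{equation}
where $t$ is a uniform angle. This is a one-dimensional feature distribution, with $U$ the unit circle.

\begin{proposition}\label{prop:curve}
For the squared loss, $P=P_{1/\sqrt2}$ and $\eps\ge1/m$, we have $\eps>\eps_0$ and $s(\eps)\ge\frac1{8\eps}-\frac14$. For the loss $-\ip wz$, $P=P_{2\eps}$ and $2/\sqrt m<\eps\le1/3$, we have $\eps>\eps_0$ and $s(\eps)\ge\frac1{128\eps^2}$.
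\end{proposition}

Theorem~\ref{thm:manifold} takes $d\to\infty$ with $m$ fixed. The next example shows the same effect in polynomial dimension.

\begin{proposition}\label{prop:finite}
Take the squared loss, $m\ge32$ and $\eps=1/m$. There is a distribution $P$ on a union of $5m^2$ circles, independent of $d$, such that $I_d\asymp J_d\asymp m\log d$ for all $d\ge Cm^2$.
\end{proposition}

Our second model has an arbitrary spectrum. Let $\frac12=\sigma_1\ge\sigma_2\ge\dots\ge\sigma_d\ge0$ satisfy $\sum_j\sigma_j^2\le1$, and let $P$ be uniform on the box
\begin{equation}\label{eq:box}
[0,\sigma_1]\times[-\sigma_2,\sigma_2]\times\dots\times[-\sigma_d,\sigma_d].
\end{equation}
Its mean is $e_1/4$, and its second moment matrix is diagonal with entries $\sigma_j^2/3$.

\begin{theorem}\label{thm:box}
Take the squared loss and the box \eqref{eq:box}. Suppose that $2/m\le\eps\le10^{-3}$ and $d\ge2m$, and put $\kappa_j=d\sigma_j^2/(\eps m)$. Then
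\[
m+I_d\asymp m+\sum_{j>m}\log(1+\kappa_j),
\qquad
m+J_d\asymp m+\sum_{j>m}\min\{1,\kappa_j\}.
\]
\end{theorem}

Finally, unbounded information requires no special structure.

\begin{theorem}\label{thm:all}
Take any invariant loss and any distribution $P$ on $B_r$ that gives zero mass to every linear subspace of dimension at most $m$. If $\eps<\Delta_P(0)$, then $I_d\to\infty$ as $d\to\infty$.
\end{theorem}

Both hypotheses are needed. If $\eps\ge\Delta_P(0)$, the learner can output $0$. A box with $\sigma_m>0=\sigma_{m+1}$ gives zero mass to subspaces of dimension less than $m$, and it has $I_d\le Cm$ in the range of Theorem~\ref{thm:box}.

\section{Discussion}
Theorem~\ref{thm:all} answers Livni's question for assumptions that do not refer to a basis. If such an assumption admits even one nontrivial distribution in general position, embedded in every dimension, then it cannot make \eqref{eq:xr} dimension-free. Assumptions tied to known coordinates, such as sparsity, are outside our scope.

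\paragraph{Precision}
In each fixed dimension, rounding the output keeps the information finite \cite[Proposition~1]{livni}. Across dimensions, however, SCO behaves like learning thresholds. On the curve \eqref{eq:curve}, an example is a single angle. A learner with excess squared loss $1/m$ must reveal about $\frac12\log_2d$ binary digits of each of $\Omega(m)$ such angles, although the required accuracy does not change with $d$. Theorem~\ref{thm:manifold} also identifies an asymptotically optimal strategy: use as few support vectors as possible, discretize their coefficients, and add spherical noise.

\paragraph{Distribution-dependent generalization bounds}
The table evaluates Theorem~\ref{thm:box}. The middle columns give orders of growth as $d\to\infty$ with the other parameters fixed. The last column gives, for fixed $\eps$, the order of the least $m$ with $I_d\le m/100$. This is the sample size at which \eqref{eq:xr} becomes informative. To attain it, choose $m'$ for which the theorem gives information $O(m')$, take $m$ to be a large multiple of $m'$, and discard the extra examples.

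\begin{center}
\begin{tabular}{lccc}
\toprule
Spectrum & $I_d$ & $J_d$ & Sample size\\
\midrule
$\sigma_j=2^{-j}$ & $\log^2d$ & $\log d$ & $\log d$\\
$\sigma_j^2$ of order $j^{-\beta}$, for fixed $\beta>1$ & $(d/(\eps m))^{1/\beta}$ & $(d/(\eps m))^{1/\beta}$ & $d^{1/(\beta+1)}$\\
$\sigma_j^2=1/(2d)$ for $j\ge2$ & $d/(\eps m)$ & $d/(\eps m)$ & $\sqrt d$\\
\bottomrule
\end{tabular}
\end{center}

The last row is the isotropic rate of \cite{flt}. Every smaller positive power of $d$ occurs for some spectrum.

This dependence is the cost of not knowing the axes. Suppose that a learner knows the axes and side lengths of the box, but not its location. As in \cite{plan,dagan}, it can add Gaussian noise of variance $\eps\sigma_j/(2\sum_l\sigma_l)$ to coordinate $j$ of the sample mean. The Gaussian channel bound then gives information at most $(\sum_j\sigma_j)^2/(3\eps m)$, which is bounded in $d$ whenever $\beta>2$.

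\paragraph{Individual-sample bounds}
Livni proves separate bounds for the total and the individual-sample information. Theorem~\ref{thm:box} shows that the two can differ by an unbounded factor, even after each is optimized over learners. For a fixed box of dimension $r>m$, we have $J_d\le Cr$ for all $d$, whereas $I_d\asymp(r-m)\log d$ for large $d$. On feature distributions, the two agree even in the leading constant.

\paragraph{Below one bit per example}
The additive term in Theorem~\ref{thm:box} does not affect the order of the sample size at which \eqref{eq:xr} becomes informative. It does leave open how fast the information falls after that point.

\begin{question}
Determine $I_d$ for the box \eqref{eq:box} up to a constant factor when $I_d\ll m$.
\end{question}

\section{Technical overview}
All our lower bounds start from the following normal form. After averaging over rotations, any learner becomes a kernel rule plus spherical noise.

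\begin{lemma}\label{lem:sym}
Fix an $\eps$-learner in dimension $d\ge\max\{r,2m\}$. Let $X=(x_1,\dots,x_m)\sim P^m$, let $O$ be an independent uniformly random rotation, and put $S=OX$ and $Y=O^\top w_S$. Then
\[
I(Y;X)\le\sup_DI(w_S;S),\qquad \sum_iI(Y;x_i)\le\sup_D\sum_iI(w_S;z_i),
\]
where $D$ ranges over $\mathcal D_d(P)$. Moreover, $Y=V+N$, where $V=\sum_ia_ix_i$ is the output of a kernel rule with $\E\Delta_P(V)\le\eps$, and $\rho=\|N\|\le1$ satisfies
\begin{equation}\label{eq:noise}
\E[NN^\top\mid X,a,\rho]\preceq\frac{2\rho^2}d\,\mathrm{Id}.
\end{equation}
For the squared loss, $\E\|V-\mu\|^2+\E\rho^2\le\eps$, where $\mu$ is the mean of $P$.
\end{lemma}

In particular $\E\|\Pi Y-V\|^2\le2r/d$, so the output reveals $V$ to precision $O(1/\sqrt d)$. A fixed nonzero vector is unlikely to be that close to the span of a fresh sample, and this gives Theorem~\ref{thm:all}.

The difficulty in obtaining sharp bounds is that the learner chooses the coefficients $a$ after seeing the data. For boxes, we take a union bound over these coefficients. Its cost cancels the contribution of the top $m$ directions, which is why the sums in Theorem~\ref{thm:box} start at $m+1$. For feature distributions, we use the next lemma, which recovers every example whose coefficient is not tiny. A tuple is \emph{$\eta$-separated} if its points have pairwise distances at least $\eta$.

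\begin{lemma}\label{lem:prony}
Let $\phi$ be as in Theorem~\ref{thm:manifold} and let $0<\eta\le1$. There is a constant $K_\eta=K_\eta(\phi,m)$ with the following property. Suppose that $u,u'\in U^m$ are both $\eta$-separated, that $a,a'\in\R^m$, and that
\[
\Big\|\sum_ia_i\phi(u_i)-\sum_ja'_j\phi(u'_j)\Big\|\le2\delta.
\]
Then $\min_j\|u_i-u'_j\|\le K_\eta\delta$ for every $i$ with $|a_i|\ge\eta$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:sym}}
Since $O$ is independent of $X$, we have $I(Y;X)\le I(Y,O;X)=I(Y;X\mid O)$. Given $O$, the last quantity is $I(w_S;S)$ under $D=OP$. The same argument applies to each $x_i$, and we sum over $i$ before bounding the average over $O$ by a supremum. Invariance of the loss gives $\E\Delta_P(Y)\le\eps$.

Fix a rotation $R$. Since $OR$ has the same law as $O$, the law of $Y$ on input $RX$ is the image under $R$ of its law on input $X$. Let $V$ be the projection of $Y$ onto $\spn X$, let $a$ be the coefficient vector of least norm that represents $V$, and let $N=Y-V$. Then $\|V\|\le1$ and $\rho\le1$.

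The pair $(a,\rho)$ is unchanged when $X$ and $Y$ are rotated together, and any two samples with the same Gram matrix differ by a rotation. Hence the conditional law of $a$ depends only on the Gram matrix, and $a$ is a kernel rule.

Now consider the rotations $R$ that fix $\spn X$ pointwise. They preserve the conditional law of $Y$. Given $(X,a,\rho)$, the vector $N$ is therefore uniform on the sphere of radius $\rho$ in $(\spn X)^\perp$. This space has dimension at least $d/2$, which gives \eqref{eq:noise}. Also $\E[N\mid X,a,\rho]=0$. Jensen's inequality gives $\E\Delta_P(V)\le\eps$, and $\E\|Y-\mu\|^2=\E\|V-\mu\|^2+\E\rho^2$ gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:prony}}
Fix $i$ with $|a_i|\ge\eta$. We may assume that $u_i\ne u'_j$ for all $j$. Let $y$ range over the list of $2m-1$ points $(u_l)_{l\ne i},(u'_j)_{j\le m}$, and define
\[
p(x)=\prod_y\Big\langle x-y,\frac{u_i-y}{\|u_i-y\|}\Big\rangle .
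\]
This polynomial has degree $2m-1$, vanishes at every $y$, and is bounded by $2^{2m-1}$ on $U$. The polynomials of degree at most $2m-1$, restricted to $U$, form a finite-dimensional space. Hence $p=\ip v{\phi(\cdot)}$ on $U$ for some $v$ whose norm is bounded in terms of $\phi$ and $m$ only. Taking the inner product of $v$ with the difference in the hypothesis gives $|a_i|\,p(u_i)\le2\delta\|v\|$.

At most one $u'_j$ is at distance less than $\eta/2$ from $u_i$. Therefore
\[
p(u_i)=\prod_y\|u_i-y\|\ge\eta^{m-1}(\eta/2)^{m-1}\min_j\|u_i-u'_j\|,
\]
and the lemma follows. \qed

\section{Proof of Theorem~\ref{thm:manifold}}
In this section $O(\cdot)$ may depend on everything except $d$ and, in the lower bound, the learner. Write $x_i=\phi(u_i)$. The coordinates of $u_i$ are linear functions of $x_i$, so $x_i$ determines $u_i$.

\paragraph{Lower bound.}
Fix $0<\eta\le1$ and an $\eps$-learner, and apply Lemma~\ref{lem:sym}. Set to zero all coefficients with $|a_i|<\eta$, and project the resulting sum onto the unit ball. The projection rescales the coefficients by a factor computable from the Gram matrix, so this is again a kernel rule. Its output is within $m\eta$ of $V$. Hence
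\begin{equation}\label{eq:heavy}
\E\,\#\{i:|a_i|\ge\eta\}\ge s(\eps+Lm\eta).
\end{equation}

Put $\delta=\sqrt{2r/(\eta d)}$. By \eqref{eq:noise} and Markov's inequality, $\P(\|\Pi N\|\ge\delta)\le\eta$. Let $\psi(\eta)$ be the probability that $(u_1,\dots,u_m)$ is not $\eta$-separated. Since $\nu$ has no atoms, $\psi(\eta)\to0$ as $\eta\to0$.

We decode $Y$ as follows. Enumerate a countable dense subset of the pairs $(u',a')$ with $u'\in U^m$ being $\eta$-separated and $a'\in\R^m$. Select the first pair with
\[
\Big\|\Pi Y-\sum_ja'_j\phi(u'_j)\Big\|<\delta,
\]
and use a fixed tuple $u'\in U^m$ if there is none. Let $A(Y)$ be the union of the closed balls of radius $K_\eta\delta$ around $u'_1,\dots,u'_m$.

Suppose that $u$ is $\eta$-separated and $\|\Pi N\|<\delta$. Then $(u,a)$ itself satisfies the displayed strict inequality, so a pair is found by density. Its sum is within $2\delta$ of $V$. By Lemma~\ref{lem:prony}, $A(Y)$ contains every $u_i$ with $|a_i|\ge\eta$. Together with \eqref{eq:heavy}, this gives
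\begin{equation}\label{eq:recover}
\sum_i\P(u_i\in A(Y))\ge s_\eta:=s(\eps+Lm\eta)-m(\eta+\psi(\eta)).
\end{equation}
By continuity, $s_\eta\to s(\eps)$ as $\eta\to0$. Since $\phi$ is Lipschitz, the list $O\phi(u'_1),\dots,O\phi(u'_m)$ proves the reconstruction claim.

For every value of $Y$, we have $\nu(A(Y))=O(d^{-k/2})$. Apply \eqref{eq:test} to each event $\{u_i\in A(Y)\}$ and sum using \eqref{eq:recover}:
\[
\sum_iI(Y;x_i)\ge\frac{k\,s_\eta}2\log d-O(1).
\]
The error term does not depend on the learner. Letting $d\to\infty$ and then $\eta\to0$ gives $\liminf J_d/\log d\ge ks(\eps)/2$.

\paragraph{Upper bound.}
Fix $\gamma>0$. By continuity of $s$, there is a kernel rule $a$ with expected excess risk strictly less than $\eps$ and with $\E|\supp a|\le s(\eps)+\gamma$. For $\theta>0$, let $\hat a=0$ if $\|a\|_\infty>1/\theta$. Otherwise obtain $\hat a$ by rounding each coefficient toward zero to a multiple of $\theta$. Then $\hat a$ takes finitely many values, and $\supp\hat a\subseteq\supp a$. The learner outputs the projection onto $B_d$ of
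\[
W=\sum_i\hat a_iz_i+\frac\theta{\sqrt d}\,G,\qquad G\sim\mathcal N(0,\mathrm{Id}).
\]
The expected distance between this output and $\sum_ia_iz_i$ is at most $m\theta+\P(\|a\|_\infty>1/\theta)+\theta$. So for some $\theta$ independent of $d$, this is an $\eps$-learner.

The learner commutes with rotations in law, so we may compute its information under $D=P$. The lower bound on the measure of balls gives a $d^{-1/2}$-net of $U$ with $O(d^{k/2})$ points. Let $\hat u_i$ be the net point nearest to $u_i$, and let $T=(\hat a,(\hat u_i)_{i\in\supp\hat a})$. Its entropy satisfies
\[
H(T)\le(s(\eps)+\gamma)\frac k2\log d+O(1).
\]
Compare the law of $W$ given $(X,T)$ with the Gaussian of the same covariance centered at $\sum_i\hat a_i\phi(\hat u_i)$, which depends only on $T$. This gives
\[
I(W;X\mid T)\le\frac d{2\theta^2}\,\E\Big\|\sum_i\hat a_i\big(\phi(u_i)-\phi(\hat u_i)\big)\Big\|^2=O(1).
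\]
Finally, $I(w_S;S)\le I(W;X)\le H(T)+I(W;X\mid T)$. Since $\gamma$ is arbitrary, $\limsup I_d/\log d\le ks(\eps)/2$. As $J_d\le I_d$, the proof is complete. \qed

\section{Proof of Theorem~\ref{thm:box}}
For $\sigma_j>0$, put $\xi_j=(x_1(j),\dots,x_m(j))/\sigma_j\in\R^m$. These vectors are independent. The first is uniform on $[0,1]^m$, and the others are uniform on $[-1,1]^m$. Let $\ell$ be the number of indices with $\kappa_j\ge1$. We use three standard facts.

\begin{enumerate}
\item[(F1)] The orthogonal projection of $\xi_j$ onto any fixed $p$-dimensional subspace has density at most $2^{p/2}$. This follows from Ball's theorem \cite{ball} that sections of the unit cube of codimension $p$ have volume at most $2^{p/2}$. (By Brunn's principle, central sections are the largest.)
\item[(F2)] If $\ell\ge m$, the matrix with rows $\xi_1,\dots,\xi_\ell$ has operator norm at most $C\sqrt\ell$ with probability at least $0.99$. Indeed, its first row has norm at most $\sqrt m$, and its other entries are independent, centered and bounded \cite[Theorem~4.4.5]{vershynin}.
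\item[(F3)] If weights $\theta_j\in[0,1]$, $j\ge2$, have sum $n\ge Cm$, then $\sum_j\theta_j\xi_j\xi_j^\top\succeq\frac n6\mathrm{Id}$ with probability at least $0.99$. Indeed, for a fixed unit vector $b$, the variables $\ip b{\xi_j}^2$ have mean $1/3$ and bounded sub-exponential norm. By Bernstein's inequality \cite[Theorem~2.8.2]{vershynin}, $|\sum_j\theta_j\ip b{\xi_j}^2-n/3|\le n/12$ except with probability $2e^{-cn}$. Take a union bound over a $\frac14$-net of the sphere of size at most $9^m$. Passing from the net to the sphere at most doubles the deviation.
\end{enumerate}

For the lower bounds, fix an $\eps$-learner and apply Lemma~\ref{lem:sym}. The event $\G=\{\|V-\mu\|\le1/8\}$ has probability at least $1-64\eps\ge0.9$. On $\G$ we have $1/8\le\|V\|\le\sqrt m\|a\|$, so $\|a\|^{-2}\le64m$. On this event, put $b=a/\|a\|$ and write
\begin{equation}\label{eq:channel}
\frac{Y(j)}{\sigma_j\|a\|}=\zeta_j+\omega_j,\qquad \zeta_j=\ip b{\xi_j},\qquad \omega_j=\frac{N(j)}{\sigma_j\|a\|}.
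\end{equation}
By \eqref{eq:noise} and $\E\rho^2\le\eps$,
\begin{equation}\label{eq:omega}
\E[\omega_j^2\mathbf 1_\G]\le128/\kappa_j.
\end{equation}

\paragraph{Lower bound on $J_d$.}
In this step $j$ ranges over the indices $j\ge2$ with $\sigma_j>0$. Put $\theta_j=\min\{1,\kappa_j\}$ and $n=\sum_j\theta_j$. We show that
\begin{equation}\label{eq:J}
n\le C(m+J_d).
\end{equation}
We may assume that $n$ exceeds a large constant multiple of $m$. Define
\[
y_j=\frac{\theta_jY(j)}{\sigma_j},\qquad T_i=\frac1{\|y\|}\sum_jy_j\frac{x_i(j)}{\sigma_j},
\]
with $T_i=0$ if $y=0$. If $x_i$ is replaced by an independent copy, then $\E e^{tT_i}\le e^{t^2/2}$ for all $t$, and so $\E e^{T_i^2/4}\le\sqrt2$. By \eqref{eq:dv},
\begin{equation}\label{eq:T}
\sum_iI(Y;x_i)\ge\frac14\,\E\sum_iT_i^2-m.
\end{equation}

On $\G$, set
\[
Z=\sum_j\theta_j\zeta_j^2,\qquad R=\sum_j\theta_j\zeta_j\omega_j,\qquad Q=\sum_j\theta_j^2\omega_j^2.
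\]
By (F3), the probability that $\G$ holds and $Z<n/6$ is at most $0.01$, however $b$ depends on the data. By \eqref{eq:omega} and $\theta_j\le\kappa_j$, we have $\E[Q\mathbf 1_\G]\le128n$. Next, $R=\ip Nv$ for the vector $v_j=\theta_j\zeta_j/(\sigma_j\|a\|)$, which is a function of $(X,a)$. On $\G$,
\[
\|v\|^2\le\frac{64d}\eps\sum_j\frac{\theta_j^2\zeta_j^2}{\kappa_j}\le\frac{64d}\eps Z,
\qquad\text{so}\qquad
\E[R^2\mid X,a,\rho]\le\frac{128\rho^2}\eps Z.
\]
By Markov's inequality, with probability at least $1/2$ the event $\G$ holds together with
\[
Z\ge n/6,\qquad Q\le1280n,\qquad R^2\le1280Z.
\]
Since $n$ is large, these imply $|R|\le Z/2$. Then \eqref{eq:channel} gives
\[
\sum_iT_i^2\ge\Big(\sum_ib_iT_i\Big)^2=\frac{(Z+R)^2}{\sum_j\theta_j^2(\zeta_j+\omega_j)^2}\ge\frac{Z^2/4}{2Z+2Q}\ge cn.
\]
With \eqref{eq:T}, this proves \eqref{eq:J}, and hence the lower bound on $m+J_d$.

\paragraph{Lower bound on $I_d$.}
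We show that if $\ell>m$, then
\begin{equation}\label{eq:I}
I_d\ge\frac14\sum_{m<j\le\ell}\log\kappa_j-C\ell.
\end{equation}
This suffices. Indeed, $\ell\le n+1$ and
\[
\sum_{j>m}\log(1+\kappa_j)\le\sum_{m<j\le\ell}\log\kappa_j+n,
\]
and by \eqref{eq:J}, \eqref{eq:I} and $J_d\le I_d$, the right side is at most $C(m+I_d)$.

Put $\delta=\kappa_m^{-1/2}\le1$, and define a norm on $\R^\ell$ by
\[
\|v\|_*^2=\sum_{j\le\ell}\min\{\kappa_j,\kappa_m\}\,v_j^2.
\]
It satisfies $\|v\|\le\|v\|_*\le\|v\|/\delta$. Let $\Xi$ be the $\ell\times m$ matrix with rows $\xi_j$, and let $\tilde Y=(Y(j)/\sigma_j)_{j\le\ell}$. For a large absolute constant $C_0$, consider the event
\[
\mathcal B=\Big\{\|\Xi\|_{\rm op}\le C_0\sqrt\ell,\ \text{ and }\ \|t\tilde Y-\Xi b\|_*\le C_0\sqrt\ell\ \text{ for some $t\in\R$ and unit $b\in\R^m$}\Big\}.
\]
Taking $t=1/\|a\|$ in \eqref{eq:channel}, and using \eqref{eq:omega} and (F2), gives $\P(\mathcal B)\ge1/2$.

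Now fix $\tilde Y$ and draw $X$ independently. Let $e$ be a unit vector whose span contains $\tilde Y$. If $\mathcal B$ holds, then $t\tilde Y=he$ with $|h|\le2C_0\sqrt\ell$. Round $h$ to a multiple of $\delta\sqrt\ell$, and round $b$ to a $\delta$-net of the unit sphere of $\R^m$. Comparing volumes in the shell with radii $1\pm\delta/2$ gives such a net with at most $2m(1+2/\delta)^{m-1}$ points. So there are at most $(C/\delta)^m$ rounded pairs. Rounding changes $he-\Xi b$ by at most $C\delta\sqrt\ell$ in Euclidean norm. Hence some rounded pair satisfies $\|he-\Xi b\|_*\le C\sqrt\ell$.

For a fixed unit vector $b$, the coordinates of $\Xi b$ are independent, and each has density at most $\sqrt2$ by (F1). A $\|\cdot\|_*$-ball of radius $C\sqrt\ell$ has volume at most $C^\ell\delta^m\prod_{m<j\le\ell}\kappa_j^{-1/2}$. By a union bound, the probability of $\mathcal B$ under the product law is at most
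\[
(C/\delta)^m\cdot C^\ell\delta^m\prod_{m<j\le\ell}\kappa_j^{-1/2}\ \le\ C^\ell\prod_{m<j\le\ell}\kappa_j^{-1/2}.
\]
Now \eqref{eq:test} gives \eqref{eq:I}.

\paragraph{Upper bound on $I_d$.}
Put $\tau=\eps/(2d)$. With independent standard Gaussians $g_i\in\R$ and $G\in\R^d$, the learner projects
\[
W=\frac1m\sum_i(1+g_i)z_i+\sqrt\tau\,G
\]
onto $B_d$. By symmetry we may take $D=P$. Let $M=\E xx^\top$, whose trace is at most $1/3$. The expected excess risk is at most $2\operatorname{tr}(M)/m+\eps/2\le\eps$.

Given $X$, the vector $W$ is Gaussian with covariance $m^{-2}\sum_ix_ix_i^\top+\tau\mathrm{Id}$. Its unconditional covariance is at most $2M/m+\tau\mathrm{Id}$. Since Gaussians maximize entropy for a given covariance,
\begin{equation}\label{eq:det}
2I(W;X)\le\sum_j\log\Big(1+\frac43\kappa_j\Big)-\E\log\det\Big(\mathrm{Id}+\frac1{m^2\tau}\sum_ix_ix_i^\top\Big).
\end{equation}
Put $\ell'=\min\{\ell,m\}$. The last matrix dominates the identity, so its determinant is at least that of its leading $\ell'\times\ell'$ block. Dropping the identity from that block shows that the determinant is at least
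\[
\prod_{j\le\ell'}\frac{\kappa_j\,h_j^2}m,\qquad h_j=\dist\big(\xi_j,\spn(\xi_1,\dots,\xi_{j-1})\big).
\]
Given the earlier vectors, $h_j$ is almost surely the norm of a projection of $\xi_j$ onto a subspace of dimension $p_j=m-j+1$. By (F1) and the volume of a Euclidean ball, $\P(h_j\le t\sqrt{p_j})\le(6t)^{p_j}\le6t$ for $t\le1/6$. Hence $\E\log(h_j^2/p_j)\ge-C$. Also $\sum_{j\le\ell'}\log(p_j/m)\ge\log(m!/m^m)\ge-m$.

The expected log-determinant in \eqref{eq:det} is therefore at least $\sum_{j\le\ell'}\log\kappa_j-Cm$. This cancels the first $m$ terms of the sum in \eqref{eq:det}, up to $Cm$. We obtain $I_d\le\frac23\sum_{j>m}\log(1+\kappa_j)+Cm$.

\paragraph{Upper bound on $J_d$.}
Use the same learner with all $g_i=0$, which only lowers the bound on its risk. Under $P$, distinct coordinates are now independent, so
\[
\sum_iI(W;x_i)=\sum_jE_j,\qquad E_j=\sum_iI(W(j);x_i(j)).
\]
Coordinates with $\sigma_j=0$ contribute nothing. For the others, the Gaussian channel bound gives
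\[
E_j\le I(W(j);\xi_j)\le\frac{\sigma_j^2/(3m)}{2\tau}=\frac{\kappa_j}3.
\]
For a second bound, let $m'=\lfloor m/2\rfloor$, and let $\Sigma_t$ be the sum of the first $t$ entries of $\xi_j$. By symmetry, independence and data processing,
\[
E_j\le\frac m{m'}\,I\big(\Sigma_m;\xi_j(1),\dots,\xi_j(m')\big)\le3\big(\mathrm h(\Sigma_m)-\mathrm h(\Sigma_{m-m'})\big),
\]
where $\mathrm h$ is differential entropy. The variance of $\Sigma_m$ gives $\mathrm h(\Sigma_m)\le\frac12\log(Cm)$, and (F1) gives $\mathrm h(\Sigma_{m-m'})\ge\frac12\log(m/4)$. So $E_j\le C$. Summing the smaller of the two bounds gives $J_d\le Cm+C\sum_{j>m}\min\{1,\kappa_j\}$. \qed

\section{Proof of Theorem~\ref{thm:all}}
Apply Lemma~\ref{lem:sym} to an $\eps$-learner, and put $\eta=(\Delta_P(0)-\eps)/(2L)>0$. The Lipschitz condition gives $\E\|V\|\ge2\eta$. Since $\|V\|\le1$, it follows that $\P(\|V\|\ge\eta)\ge\eta$. Put $\delta=d^{-1/4}$. By \eqref{eq:noise}, for all large $d$ the event
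\[
\big\{\|\Pi Y\|\ge\eta/2\ \text{ and }\ \dist(\Pi Y,\spn X)\le\delta\big\}
\]
has probability at least $\eta-2r/\sqrt d\ge\eta/2$. Under the product law, its probability is at most
\[
q(\delta)=\sup\big\{\P(\dist(v,\spn X)\le\delta): v\in\R^r,\ \eta/2\le\|v\|\le1\big\}.
\]
By \eqref{eq:test}, it suffices to show that $q(\delta)\to0$ as $\delta\to0$.

Otherwise, by compactness, there are $v_t\to v\ne0$ and $\delta_t\to0$ such that $\P(\dist(v_t,\spn X)\le\delta_t)$ stays bounded away from zero. The same then holds for $\P(\dist(v,\spn X)\le\delta_t+\|v_t-v\|)$, and so $\P(v\in\spn X)>0$. But each $x_i$ almost surely avoids $\spn(v,x_1,\dots,x_{i-1})$, which has dimension at most $m$. Thus $v,x_1,\dots,x_m$ are almost surely linearly independent, a contradiction. \qed

\begin{thebibliography}{99}
\small
\bibitem{attias} I.~Attias, G.~K. Dziugaite, M.~Haghifam, R.~Livni and D.~M. Roy. Information complexity of stochastic convex optimization: Applications to generalization and memorization. ICML, 2024.
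\bibitem{plan} M.~Aum\"uller, C.~J. Lebeda, B.~Nelson and R.~Pagh. PLAN: Variance-aware private mean estimation. PoPETs, 2024.
\bibitem{ball} K.~Ball. Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, 1989.
\bibitem{bassily} R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer and A.~Yehudayoff. Learners that use little information. ALT, 2018.
\bibitem{brown} G.~Brown, M.~Bun, V.~Feldman, A.~Smith and K.~Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
\bibitem{bgsuz} G.~Brown, M.~Gaboardi, A.~Smith, J.~Ullman and L.~Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS, 2021.
\bibitem{bu} Y.~Bu, S.~Zou and V.~V. Veeravalli. Tightening mutual information-based bounds on generalization error. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
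\bibitem{dagan} Y.~Dagan, M.~I. Jordan, X.~Yang, L.~Zakynthinou and N.~Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS, 2024.
\bibitem{emm} T.~Erd\'elyi, C.~Musco and C.~Musco. Fourier sparse leverage scores and approximate kernel learning. NeurIPS, 2020.
\bibitem{fkl} V.~Feldman, G.~Kornowski and X.~Lyu. Trade-offs in data memorization via strong data processing inequalities. arXiv:2506.01855, 2025.
\bibitem{flt} V.~Feldman, X.~Lyu and K.~Talwar. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744, 2026.
\bibitem{gaucher} R.~Gaucher, E.~Linder, A.~Smith, J.~Ullman and L.~Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.
\bibitem{haim} N.~Haim, G.~Vardi, G.~Yehudai, O.~Shamir and M.~Irani. Reconstructing training data from trained neural networks. NeurIPS, 2022.
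\bibitem{livni} R.~Livni. Information theoretic lower bounds for information theoretic upper bounds. NeurIPS, 2023. arXiv:2302.04925.
\bibitem{lm} R.~Livni and S.~Moran. A limitation of the PAC-Bayes framework. NeurIPS, 2020.
\bibitem{loo} N.~Loo, R.~Hasani, M.~Lechner, A.~Amini and D.~Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. ICLR, 2024.
\bibitem{ptu} N.~Peter, E.~Tsfadia and J.~Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. COLT, 2024.
\bibitem{russo} D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
\bibitem{sz} T.~Steinke and L.~Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
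\bibitem{voit} S.~Voitovych, M.~Haghifam, I.~Attias, G.~K. Dziugaite, R.~Livni and D.~M. Roy. On traceability in $\ell_p$ stochastic convex optimization. arXiv:2502.17384, 2025.
\bibitem{wv} M.~K. Warmuth and S.~V.~N. Vishwanathan. Leaving the span. COLT, 2005.
\bibitem{wu} Y.~Wu and S.~Verd\'u. MMSE dimension. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{xu} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.
\bibitem{yueksel} H.~Yueksel. An accuracy--information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206, 2026.
\end{thebibliography}

\appendix
\section{One-dimensional examples}

\paragraph{Proof of Proposition~\ref{prop:curve}.}
The mean of $P_\alpha$ is $\mu=(\alpha,0,\dots,0)$. Put $K=2m$. Let $V=\sum_ia_i\phi_\alpha(t_i)$ have $n\ge1$ nonzero coefficients, and define $F(j)=\sum_ia_ie^{\mathrm ijt_i}$ for $j\in\mathbb Z$. Then
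\[
V=(\alpha F(0),V'),\qquad \|V'\|^2=\frac{1-\alpha^2}K\sum_{j=1}^K|F(j)|^2.
\]
We bound $F(0)$ by a known shift argument for exponential sums (see \cite{emm}). The sequences $(e^{\mathrm ijt_i})_{j=0}^K$ with $a_i\ne0$ span a subspace $H$ of $\mathbb C^{K+1}$ of dimension at most $n$. The orthogonal projection onto $H$ has trace at most $n$, so one of its diagonal entries, say the $j_0$-th, is at most $n/(K+1)$. Hence $|h(j_0)|^2\le n\|h\|^2/(K+1)$ for all $h\in H$. Apply this to $h(j)=F(j-j_0)$ and use $|F(-j)|=|F(j)|$:
\[
F(0)^2\le\frac n{K+1}\Big(F(0)^2+2\sum_{j=1}^K|F(j)|^2\Big).
\]
Since $n/(K+1)\le1/2$ and $\alpha^2\le1/2$, this gives
\begin{equation}\label{eq:shift}
\|V'\|^2\ge F(0)^2/(8n).
\end{equation}

For the squared loss with $\alpha^2=1/2$, we obtain
\[
\|V-\mu\|^2\ge\frac{(F(0)-1)^2}2+\frac{F(0)^2}{8n}\ge\frac1{2(4n+1)}.
\]
The final bound also holds for $n=0$. By Jensen's inequality, a rule with expected excess risk at most $\eps$ has $\E n\ge\frac1{8\eps}-\frac14$. The sample mean shows that $\eps_0\le1/(2m)<\eps$.

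For the linear loss, $\|V\|\le1$ and \eqref{eq:shift} give $\Delta_P(V)=\alpha-\alpha^2F(0)\ge\alpha-\alpha^2\sqrt{8n}$, again including $n=0$. With $\alpha=2\eps$, Jensen's inequality gives $\E n\ge1/(128\eps^2)$. The normalized sample mean has excess risk at most $2\|\bar x-\mu\|$, so $\eps_0\le2/\sqrt m<\eps$. \qed

\paragraph{Proof of Proposition~\ref{prop:finite}.}
Let $e_0,\dots,e_{10m^2}$ be orthonormal. Let $P$ be the law of
\[
x=(e_0+\cos t\cdot e_{2l-1}+\sin t\cdot e_{2l})/\sqrt2,
\]
where $l$ is uniform on $\{1,\dots,5m^2\}$ and $t$ is an independent uniform angle. Its mean is $\mu=e_0/\sqrt2$.

Apply Lemma~\ref{lem:sym}. With probability at least $1-0.1-0.25=0.65$, the indices $l_1,\dots,l_m$ are distinct and $\|V-\mu\|^2\le4/m$. On this event,
\[
\Big(\sum_ia_i-1\Big)^2+\|a\|^2=2\|V-\mu\|^2\le\frac8m,
\]
so $\sum_ia_i\ge1/2$. The coefficients with $a_i\ge1/(4m)$ then sum to at least $1/4$. By Cauchy--Schwarz, there are at least $m/128$ of them.

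Let $N_i$ be the projection of $N$ onto the plane $\spn(e_{2l_i-1},e_{2l_i})$. By \eqref{eq:noise}, $\E\|N_i\|^2\le4/(md)$, so $\P(\|N_i\|>40/\sqrt{md})\le1/400$. Call $i$ \emph{exposed} if the event above holds, $a_i\ge1/(4m)$, and $\|N_i\|\le40/\sqrt{md}$. The expected number of exposed indices is at least $0.65m/128-m/400\ge m/400$.

For an exposed $i$, the projection of $Y$ onto its plane is $a_i(\cos t_i,\sin t_i)/\sqrt2+N_i$. For $d\ge Cm^2$, this vector is nonzero and its angle is within $C\sqrt{m/d}$ of $t_i$. For an example independent of $Y$, such an agreement has probability at most $C\sqrt{m/d}$. Summing \eqref{eq:test} over $i$ gives
\[
J_d\ge\frac m{800}\log\frac dm-Cm\ge cm\log d,
\]
provided that $d/m^2$ exceeds a large enough constant.

For the upper bound, add $\mathcal N(0,\mathrm{Id}/(2md))$ to the sample mean and project onto $B_d$. The expected excess risk is at most $1/(2m)+1/(2m)=\eps$. Let $T$ record every example to precision $1/d$. Then $H(T)\le m\log(Cm^2d)$. As in the proof of Theorem~\ref{thm:manifold}, the information that remains given $T$ is at most $md\cdot d^{-2}\le1$. Hence $I_d\le Cm\log d$. \qed

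\end{document}
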